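# Optimal Optimizers in the Worst Case: Sharp convergence rates for regret-optimal algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regret-optimal algorithm minimizes its cumulative suboptimality plus a penalty on its steps. Casgrain and Kratsios showed that, on smooth convex objectives, such algorithms eventually converge at rate $O(t^{-2})$ for quadratic penalties, and obtained an $O(t^{-1})$ bound for other penalties. We determine the dimension-free worst-case rate for penalties $\frac1p\|\cdot\|^p$, for every $p>1$ and without smoothness assumptions. Over arbitrary norms the rate is $\Theta(t^{-\beta_p})$, where $\beta_p\in(1,p)$ solves an explicit transcendental equation. For squared norms, $\beta_2=1.529\ldots$, and dimension $O(\log^{3/2}t)$ suffices for the lower bound. Over Euclidean norms the rate is $\Theta(t^{-p})$. For quadratic penalties we give a bound that holds at every iteration with the optimal leading constant, and we find the optimal linear rate under strong convexity.

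## 1. Introduction

Equip $\mathcal X=\mathbb R^d$ with a norm $\|\cdot\|$. We are concerned with the problem
$$\operatorname*{Min}_{x\in\mathcal X} f(x),$$
where $f:\mathcal X\to\mathbb R\cup\{\infty\}$ is subject only to the following condition.

**Assumption 1.** *The function $f$ is convex and lower semi-continuous, and attains a finite minimum $f_\star$ at a point $x^\star$.*

Following Casgrain and Kratsios (2021), an *algorithm* is a sequence $\boldsymbol x=\{x_t\}_{t\ge0}$ in $\mathcal X$, with increments $\Delta x_t=x_{t+1}-x_t$. Its *regret* is
$$\mathcal R(\boldsymbol x)=\sum_{t=1}^\infty\big[f(x_t)-f_\star+\phi(\Delta x_{t-1})\big].$$
We write $\mathcal P_x$ for the set of minimizers of $\mathcal R$ subject to $x_0=x$, and call its elements *regret-optimal*. The penalties we consider include all positive-definite quadratics and the $p$-variation.

**Assumption 2.** *For some $p\in(1,\infty)$, we have $\phi=\frac1p\|\cdot\|^p$.*

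Convergence is measured through the potential
$$\mathcal E_t=f(x_t)-f_\star+\phi(\Delta x_t),\qquad t\ge1 .$$
The main convergence theorem of Casgrain and Kratsios (2021, Section 4.1) is proved for quadratic $\phi$ and differentiable, strictly convex $f$. It states that
$$\mathcal E_t\le \frac{2\lambda\,\phi(x_0-x^\star)}{t^2}\quad\text{for all but finitely many }t,\tag{1}$$
where $\lambda\le1$ is a smoothness constant of the value function. It also gives a linear rate under strong convexity. For non-quadratic Legendre penalties, their quantitative bound is of order $1/t$.

This paper asks for the best possible bounds of this kind. For a class of problems, we define the *worst-case rate*
$$W_t=\sup\frac{\mathcal E_t}{\phi(x_0-x^\star)},$$
where the supremum runs over all problems in the class, in all dimensions, and over all regret-optimal algorithms with $x_0\ne x^\star$.

### Summary of Main Contributions

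Section 2 derives an inequality that links the state of a regret-optimal algorithm at two different times. It also proves a converse, which turns solutions of this inequality into optimization problems in the $\ell_\infty$ norm. Section 3.1 uses both to prove our main result, Theorem 6: over arbitrary norms, $W_t=\Theta(t^{-\beta_p})$ with $1<\beta_p<p$. Thus the rate $1/t$ can be improved for every norm, while the rate $1/t^2$ does not extend from quadratics to general squared norms. Section 3.2 treats Euclidean norms. For quadratic penalties it replaces (1) by
$$\frac1{t(2t+1)}\le W_t\le\frac1{t(2t-1)}\qquad\text{for every }t\ge1 .$$
The rates are collected in Table 1.

### 1.1 Related Work

The closest work is that of Casgrain and Kratsios (2021), from which we take the control problem and the potential. They obtain rates by viewing the dynamics as a descent method on the value function, whereas we work with the sequence of step lengths. Huang et al. (2025) study a related discounted problem in continuous time for non-convex objectives.

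For quadratic $\phi$, the optimal dynamics form a second-order difference inclusion of monotone type. These were studied by Moroşanu (1979) and Mitidieri and Moroşanu (1986), following the continuous-time theory of Barbu (1972) and Brezis (1972). Rates for the objective values were considered by Khatibzadeh (2012). For continuous-time energy identities and variational principles in Hilbert space, see Boulmezaoud et al. (2018, 2026). We borrow from this literature the convexity in time of the distance between two solutions. In the quadratic case we claim novelty for the sharp two-sided bounds, and not for the order $t^{-2}$ or its little-$o$ refinement. We know of no earlier uniform rate beyond $1/t$ for regret-optimal algorithms in general norms.

In a general norm, descent steps can move away from the minimizer. Richtárik and Qian (2026) handle this for a steepest descent method by bounding the distance by its initial value plus the length travelled. We use the same device, which also appears in the analysis of greedy approximation by DeVore and Temlyakov (1996). The sharp exponent for that problem is likewise the root of a nonlinear equation (Klusowski and Siegel, 2025). Building worst-case objectives from the inequalities used in an upper bound is the idea behind performance estimation (Drori and Teboulle, 2014; Taylor et al., 2017). The latter paper uses multiples of $|x|$ as extremal examples for the proximal point method, as we do in Section 3.2.

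### 1.2 Notation, Definitions and Conventions

We write $q=p/(p-1)$, $\|\cdot\|_*$ for the dual norm, and $\partial$ for the convex subdifferential. Recall that $P\in\partial\phi(u)$ if and only if $\|P\|_*=\|u\|^{p-1}$ and $\langle P,u\rangle=\|u\|^p$. A norm is *Euclidean* if it comes from an inner product. A real sequence is *convex* if its increments are non-decreasing.

To an algorithm we associate the quantities
$$v_t=\|\Delta x_t\|,\qquad \pi_t=v_t^{p-1},\qquad F_t=f(x_t)-f_\star,$$
as well as
$$\ell_s=\sum_{j<s}v_j,\qquad M_s=\sum_{j\ge s}\big(v_j^p+F_{j+1}\big),\qquad L_s(t)=M_s-(t-s)F_s.\tag{2}$$
The symbols $c_p$ and $C_p$ denote positive constants that depend only on $p$. Assumptions 1 and 2 are in force throughout, and the proofs are given in the appendices.

## 2. Existence and Optimal Dynamics

We first record the non-smooth form of the optimality conditions of Casgrain and Kratsios (2021).

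**Lemma 1.** *For each $x\in\mathcal X$ the set $\mathcal P_x$ is non-empty. Its elements have regret at most $\phi(x-x^\star)$ and share the same step lengths $v_t$. Each $\boldsymbol x\in\mathcal P_x$ admits co-states $P_t$ such that*
$$P_t\in\partial\phi(x_t-x_{t+1}),\qquad P_t-P_{t+1}\in\partial f(x_{t+1})\qquad\text{for all }t\ge0.\tag{3}$$
*Conversely, if (3) holds and $P_t=0$ for all large $t$, then $\boldsymbol x$ is regret-optimal.*

The next lemma is a discrete substitute for conservation of energy. It reduces the study of the potential to that of the step lengths.

**Lemma 2.** *If $\boldsymbol x$ is regret-optimal, then $\{\pi_t\}$ is convex and non-increasing. Moreover, for $t\ge1$,*
$$v_t^p\le qF_t\le v_{t-1}^p\qquad\text{and}\qquad v_t^p\le\mathcal E_t\le v_{t-1}^p .$$

Our central estimate pairs the position at one time with the co-state at a later time.

**Theorem 3.** *If $\boldsymbol x$ is regret-optimal, then $\langle P_s,x_s-x^\star\rangle\ge M_s$ for all $s\ge0$. Moreover, for $1\le s\le t$,*
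$$L_s(t)\le\langle P_t,x_s-x^\star\rangle\le\pi_t\big(\|x_0-x^\star\|+\ell_s\big).\tag{4}$$

The second inequality in (4) allows every step to lead directly away from $x^\star$. The following converse shows that, in a general norm, nothing better is available.

**Theorem 4.** *Let $0=t_0<\dots<t_d=N$ be integers. Let $\pi_0>\dots>\pi_N=0$ be a convex sequence that is affine on each $[t_i,t_{i+1}]$, extended by zero beyond $N$. Set*
$$v_j=\pi_j^{q-1},\qquad F_s=\sum_{j\ge s}(\pi_j-\pi_{j+1})v_j,$$
*and define $\ell_s$, $M_s$ and $L_s$ by (2). Suppose that, for some $R>0$,*
$$L_s(t)\le\pi_t(R+\ell_s)\qquad\text{for all }0\le s\le t<N.\tag{5}$$
*Then there is a polyhedral convex $f\ge0$ on $(\mathbb R^d,\|\cdot\|_\infty)$, with $f(0)=0$, which admits a regret-optimal algorithm satisfying $\|x_0\|_\infty\le R$, $\|\Delta x_s\|_\infty=v_s$ for all $s$, and $x_N=0$.*

The dimension here is the number of affine pieces of $\pi$, which can be far smaller than the number of steps.

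## 3. Convergence on Convex Objectives

Table 1 compares the results of this section with the earlier bounds.

| $f$ | $\phi$ | Casgrain and Kratsios (smooth case) | Worst-case rate $W_t$ | Reference |
|---|---|---|---|---|
| convex | any norm, power $p$ | $O(t^{-1})$ | $\Theta(t^{-\beta_p})$ | Thm. 6 |
| convex | Euclidean, power $p\neq2$ | $O(t^{-1})$ | $\Theta(t^{-p})$ | Thm. 7 |
| convex | quadratic | $2\lambda/t^2$, eventually | between $\frac1{t(2t+1)}$ and $\frac1{t(2t-1)}$ | Thm. 8 |
| $f-\mu\phi$ convex | quadratic | $O\big((\frac{1-\Psi}{1+\Psi})^t\big)$ | $\Theta\big((1-\Psi)^{2t}\big)$ | Thm. 8 |

*Table 1: Convergence rates of regret-optimal algorithms. Here $\Psi=\frac12(\sqrt{\mu^2+4\mu}-\mu)$.*

### 3.1 Arbitrary Norms

We begin by identifying the exponent.

**Lemma 5.** *The equation*
$$\frac1\beta-\frac1p=\Big(1-\frac1\beta\Big)^{1+\beta/q}\tag{6}$$
*has exactly one solution $\beta_p$ in $(1,p)$. We have $\beta_2=1.529\ldots$, and $\beta_p<4.15$ for every $p$.*

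**Theorem 6.** *For every $p\in(1,\infty)$ the following hold.*

*i. In every dimension and for every norm, every regret-optimal algorithm satisfies*
$$\mathcal E_t\le C_p\,\frac{\phi(x_0-x^\star)}{t^{\beta_p}}\qquad\text{for all }t\ge1 .$$

*ii. For every $n\ge2$ there are $d\le C_p(\log n)^{3/2}$, a polyhedral convex $f$ on $(\mathbb R^d,\|\cdot\|_\infty)$ and a point $x_0\neq x^\star$ such that every $\boldsymbol x\in\mathcal P_{x_0}$ satisfies*
$$\mathcal E_t\ge c_p\,\frac{\phi(x_0-x^\star)}{t^{\beta_p}}\qquad\text{for all }1\le t\le n .$$

To prove part i, we choose $s$ and $t$ in (4) as the times at which the step length crosses two levels. The resulting inequality is linear in the counting measure of the step lengths, so it can be averaged over the levels. Equation (6) is the condition under which the averaged kernel has total mass zero. For part ii, we verify (5) for a piecewise affine approximation of a power law.

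### 3.2 Euclidean Norms

The gap between $\beta_p$ and $p$ is caused by iterates that drift away from $x^\star$.

**Theorem 7.** *For any norm, a regret-optimal algorithm with $D=\sup_s\|x_s-x^\star\|$ satisfies $\mathcal E_t\le C_p(D/t)^p$ for all $t\ge1$. If the norm is Euclidean, then $D=\|x_0-x^\star\|$. Over Euclidean norms, $c_pt^{-p}\le W_t\le C_pt^{-p}$.*

In particular, the algorithms of Theorem 6-ii must multiply their initial distance to $x^\star$ by at least $c_p\,n^{1-\beta_p/p}$. For quadratic penalties we can also determine the constants.

**Theorem 8.** *Let $\phi$ be a positive-definite quadratic function and let $t\ge1$.*

*i. Over all objectives satisfying Assumption 1,*
$$\frac1{t(2t+1)}\le W_t\le\frac1{t(2t-1)}.$$
*Each individual regret-optimal algorithm also satisfies $\mathcal E_t=o(t^{-2})$.*

*ii. Let $\mu>0$ and define $\omega>0$ by $\cosh\omega=1+\mu/2$. Over objectives for which $f-\mu\phi$ is convex,*
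$$\frac{\mu}{4\sinh^2(\omega t)}\le W_t\le\frac{2\mu}{\sinh^2(\omega t)}.$$

Part i implies (1) for every $\lambda>0$, and shows that the best uniform leading constant is $1/2$. In part ii we have $e^{-\omega}=1-\Psi$. The optimal contraction factor is therefore $(1-\Psi)^2$, which is strictly smaller than the earlier factor $(1-\Psi)/(1+\Psi)$.

**Remark 9.** The lower bounds persist under the smoothness hypotheses of Casgrain and Kratsios. In Theorems 6–8 one may require $f$ to be differentiable and strictly convex. In Theorem 6-ii one may at the same time replace $\ell_\infty$ by $\ell_k$ for a finite $k$ depending on $n$ and $p$, which makes $\phi$ Legendre convex.

## 4. Discussion

The accelerated rate of regret-optimal algorithms depends on the geometry of the penalty as well as on its growth. In Euclidean geometry the exponent is $p$. Over arbitrary norms it is $\beta_p$, which stays below $4.15$ however steep the penalty is. As in the original framework, these algorithms have full knowledge of $f$, so our results are not statements about oracle complexity.

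Theorem 6 concerns bounds that are uniform over problems. A fixed problem with bounded sub-level sets still has rate $O(t^{-p})$ by Theorem 7, with a problem-dependent constant. We have not determined the uniform rate in a fixed dimension, nor the dimension-free exponent for a fixed $\ell_k$ norm with $k\notin\{2,\infty\}$.

## Appendix A. Proofs for Section 2

In both appendices we translate so that $x^\star=0$ and $f_\star=0$. We write $u_t=x_t-x_{t+1}$ and $g_t=P_{t-1}-P_t$. Condition (3) then says that $\|P_t\|_*=\pi_t$ and $\langle P_t,u_t\rangle=\pi_tv_t$ for $t\ge0$, and that $g_t\in\partial f(x_t)$ for $t\ge1$.

### A.1 Proof of Lemma 1

The algorithm $(x,0,0,\dots)$ has regret $\phi(x)$. Along a minimizing sequence the increments are therefore bounded, and a subsequence converges termwise. Its limit is optimal by lower semi-continuity and Fatou's lemma. If two optimal algorithms had different step lengths at some time, their midpoint would have smaller regret, by the strict convexity of $r\mapsto r^p$.

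Let $\boldsymbol x\in\mathcal P_x$ and fix $n$. Then $(x_1,\dots,x_n)$ minimizes $\sum_{t=1}^nf(y_t)+\sum_{t=0}^n\phi(y_t-y_{t+1})$ when $y_0=x_0$ and $y_{n+1}=x_{n+1}$ are held fixed. Since $\phi$ is finite everywhere, the subdifferential sum and chain rules apply (Rockafellar, 1970, Theorems 23.8 and 23.9). They give $P_t\in\partial\phi(u_t)$ for $0\le t\le n$, with $g_t\in\partial f(x_t)$ for $1\le t\le n$. Each $\partial\phi(u_t)$ is compact and each $\partial f(x_t)$ is closed, so a diagonal argument as $n\to\infty$ yields (3).

For the converse, let $y_0=x_0$ and put $z_t=y_t-x_t$. The first $n$ terms of $\mathcal R(\boldsymbol y)$ exceed those of $\mathcal R(\boldsymbol x)$ by at least
$$\sum_{t=1}^n\big[\langle P_{t-1}-P_t,z_t\rangle+\langle P_{t-1},z_{t-1}-z_t\rangle\big]=-\langle P_n,z_n\rangle,$$
which vanishes for large $n$. ∎

### A.2 Proof of Lemma 2

For $t\ge1$, the subgradient inequalities at $x_t$ and $x_{t+1}$ give
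$$(\pi_t-\pi_{t+1})v_t\le\langle g_{t+1},u_t\rangle\le F_t-F_{t+1}\le\langle g_t,u_t\rangle\le(\pi_{t-1}-\pi_t)v_t .$$
Hence $\pi_{t-1}+\pi_{t+1}\ge2\pi_t$ when $v_t>0$, and this is trivial when $v_t=0$. Finite regret implies $\pi_t\to0$ and $F_t\to0$. The convex sequence $\pi$ is therefore non-increasing.

Since $v_t$ is the derivative of the convex function $r^q/q$ at $r=\pi_t$, the display implies
$$\pi_t^q-\pi_{t+1}^q\le q(F_t-F_{t+1})\le\pi_{t-1}^q-\pi_t^q .$$
Summing from $t$ onwards and using $\pi_j^q=v_j^p$ bounds $F_t$. Adding $v_t^p/p$ bounds $\mathcal E_t$. ∎

### A.3 Proof of Theorem 3

For $j\ge1$ put $\delta_j=\langle g_j,x_j\rangle-F_j$. The subgradient inequality reads $\langle g_j,y\rangle\le f(y)+\delta_j$ for all $y$. Taking $y=0$ shows that $\delta_j\ge0$. We also have
$$\langle P_j,x_j\rangle-\langle P_{j+1},x_{j+1}\rangle=v_j^p+F_{j+1}+\delta_{j+1}.$$
Next, $|\langle P_n,x_n\rangle|\le\pi_n\|x_0\|+\sum_{j<n}\pi_nv_j$. This tends to zero by dominated convergence, because $\pi_nv_j\le v_j^p$ for $j<n$. Consequently
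$$\langle P_s,x_s\rangle=M_s+\sum_{j>s}\delta_j\ge M_s .$$
For $1\le s\le t$ it follows that
$$\langle P_t,x_s\rangle=\langle P_s,x_s\rangle-\sum_{j=s+1}^t\langle g_j,x_s\rangle\ge M_s+\sum_{j>s}\delta_j-\sum_{j=s+1}^t(F_s+\delta_j)\ge L_s(t).$$
The second inequality in (4) holds because $\|x_s\|\le\|x_0\|+\ell_s$. ∎

### A.4 Proof of Theorem 4

A *piece* is the set of integers in one interval $[t_i,t_{i+1}]$. For $0\le r,t\le N$ put $H_t(r)=L_r(t)+\pi_t\ell_r$. The definitions give
$$H_t(r+1)-H_t(r)=v_r\big[\pi_t-\pi_r-(t-r)(\pi_{r+1}-\pi_r)\big].\tag{7}$$
By the convexity of $\pi$, the function $H_t$ is non-decreasing. It is constant on every piece that contains $t$.

**An auxiliary array.** For $0\le s,t\le N$ define
$$m(t,s)=\max\Big\{0,\ \max_{0\le r\le t}\big[L_r(t)-\pi_t|\ell_s-\ell_r|\big]\Big\}.$$
The bracket is at most $H_t(r)-\pi_t\ell_s$, with equality when $r\le s$. Hence the inner maximum is attained at some $r\ge\min\{s,t\}$, and it is at most $H_t(t)-\pi_t\ell_s$. We claim that

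- (a) $m(t,s)=L_s(t)$ whenever $s$ and $t$ lie in a common piece;
- (b) $|m(t,s)-m(t,s+1)|\le\pi_tv_s$;
- (c) $m(t-1,s)-m(t,s)\le F_s$;
- (d) $m(N,s)=m(t,N)=0$.

For (a), the choice $r=\min\{s,t\}$ attains the upper bound $H_t(t)-\pi_t\ell_s$, which equals $L_s(t)$. This number is non-negative by definition if $t\le s$. If $s\le t$, it equals $M_t+\pi_t(\ell_t-\ell_s)\ge0$. Property (b) is immediate from the definition of $m$.

For (c), we may assume $m(t-1,s)>0$. If $s\le t-1$, then $m(t-1,s)$ is attained at some $r\ge s$. Replacing $t-1$ by $t$ lowers the corresponding bracket by at most $F_r\le F_s$. If $s\ge t$, then
$$m(t-1,s)=M_t+F_t-\pi_{t-1}(\ell_s-\ell_t),\qquad m(t,s)\ge M_t-\pi_t(\ell_s-\ell_t).$$
The difference is at most $F_t-(\pi_{t-1}-\pi_t)(\ell_s-\ell_t)$. This is at most $F_s$, since $\pi_j-\pi_{j+1}\le\pi_{t-1}-\pi_t$ for $j\ge t$.

For (d), we have $m(N,s)=0$ because $\pi_N=H_N(N)=0$. Since $F_N=0$, property (c) then gives $m(t,N)=0$.

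**The algorithm and the objective.** Let $\mathbf e_0,\dots,\mathbf e_{d-1}$ be the standard basis of $\mathbb R^d$, and set
$$x_s=\sum_{i<d}\frac{m(t_i,s)}{\pi_{t_i}}\,\mathbf e_i\quad(s\le N),\qquad x_s=0\quad(s>N).$$
By (d) we have $x_N=0$, and by (5) we have $\|x_0\|_\infty\le R$.

Let $P_{t_i}=\pi_{t_i}\mathbf e_i$ for $i<d$, let $P_t=0$ for $t\ge N$, and interpolate affinely on each piece. Then $\|P_t\|_1=\pi_t$, and $\langle P_{t_i},x_s\rangle=m(t_i,s)$ for $i\le d$. As $L_s$ is affine, (a) gives $\langle P_t,x_s\rangle=L_s(t)$ whenever $s$ and $t$ share a piece. In particular,
$$\langle P_s,u_s\rangle=L_s(s)-L_{s+1}(s)=\pi_sv_s\qquad(0\le s<N),$$
$$\langle g_s,x_s\rangle=L_s(s-1)-L_s(s)=F_s\qquad(1\le s\le N).$$
The first identity and (b) show that $\|u_s\|_\infty=v_s$ and $P_s\in\partial\phi(u_s)$.

For $t_i<t\le t_{i+1}$ we have $g_t=(P_{t_i}-P_{t_{i+1}})/(t_{i+1}-t_i)$, so (c) gives $\langle g_t,x_s\rangle\le F_s$. Therefore
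$$f(x)=\max\{0,\langle g_1,x\rangle,\dots,\langle g_N,x\rangle\}$$
satisfies $f(x_s)=F_s$ and $g_s\in\partial f(x_s)$ for all $s\ge1$. By Lemma 1, $\boldsymbol x$ is regret-optimal. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 5

The solutions of (6) are the zeros on $(1,p)$ of
$$G(\gamma)=\Big(1+\frac\gamma q\Big)\log\Big(1-\frac1\gamma\Big)-\log\Big(\frac1\gamma-\frac1p\Big).$$
Both $\log(1-1/\gamma)$ and $\gamma\log(1-1/\gamma)$ are increasing. The function $-\log(1/\gamma-1/p)$ has derivative $1/(\gamma(1-\gamma/p))\ge1/p$. Thus $G$ increases strictly from $-\infty$ to $\infty$, and
$$G(\gamma)\ge(\gamma-\beta_p)/p\qquad\text{for }\gamma\ge\beta_p.\tag{8}$$
For $p=2$, evaluation gives $G(1.529)<0<G(1.530)$. For $p>4.15$ we have $G(4.15)\ge5.15\log(3.15/4.15)+\log4.15>0$. ∎

### B.2 Proof of Theorem 6-i

If $x_0=0$, the regret vanishes and there is nothing to prove. Otherwise we rescale $x$ and $f$ so that $\|x_0\|=1$. Put $\varepsilon_j=v_j^p$. This sequence is non-increasing, and $\sum_j\varepsilon_j\le1$ by Lemma 1. Let $b=1/\beta_p\in(1/p,1)$ and $\theta=(1-b)^{\beta_p}\in(0,1)$. By (6),
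$$\theta^b=1-b,\qquad\theta^{1/q}=\frac{b-1/p}{1-b}.\tag{9}$$

**An inequality at each level.** Fix $\eta>0$. Let $s$ be the first index with $\varepsilon_s<\eta$, and let $t\ge s$ be the first index with $\varepsilon_t<\theta\eta$. Inequality (4) at the pair $(s+1,t+1)$ gives
$$M_{s+1}-(t-s)F_{s+1}\le\pi_{t+1}(1+v_s+\ell_s).$$
By Lemma 2,
$$qM_{s+1}\ge(q+1)\sum_{j\ge s}\varepsilon_j-(q+2)\varepsilon_s,\qquad qF_{s+1}\le\eta,\qquad\pi_{t+1}\le\min\{\pi_s,(\theta\eta)^{1/q}\}.$$
Also $v_s\le1$, so $\varepsilon_s\le\pi_s\le\min\{\eta,1\}^{1/q}$. Combining these bounds, we obtain
$$(q+1)\sum_{j\ge s}\varepsilon_j-(t-s)\eta-q(\theta\eta)^{1/q}\ell_s\le(3q+2)\min\{\eta,1\}^{1/q}.\tag{10}$$
The left side equals $\sum_jk(\varepsilon_j,\eta)$, where
$$k(\varepsilon,\eta)=(q+1)\,\varepsilon\,\mathbf 1_{\{\varepsilon<\eta\}}-\eta\,\mathbf 1_{\{\theta\eta\le\varepsilon<\eta\}}-q(\theta\eta)^{1/q}\varepsilon^{1/p}\,\mathbf 1_{\{\eta\le\varepsilon\}} .$$

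**Averaging over levels.** Fix $w>0$, multiply (10) by $\eta^{b-2}$, and integrate over $[w,\infty)$. Only the finitely many terms with $\varepsilon_j\ge\theta w$ can be negative there, so we may integrate term by term. Since $k$ is homogeneous of degree one,
$$\sum_{j:\,\varepsilon_j>0}\varepsilon_j^b\,K(w/\varepsilon_j)\le(3q+2)\Big(\frac1{b-1/p}+\frac1{1-b}\Big),\tag{11}$$
where $K(y)=\int_y^\infty k(1,\eta)\eta^{b-2}\,d\eta$.

For $y\ge1/\theta$ it is clear that $K(y)>0$. For $1\le y\le1/\theta$, the first identity in (9) gives
$$K(y)=\frac{(q+1)y^{b-1}}{1-b}-\frac{\theta^{-b}-y^b}{b}=\frac{q\,y^{b-1}}{1-b}+\frac{b\,y^{b-1}+(1-b)y^b-1}{b(1-b)} .$$
The last numerator is non-negative by the weighted AM–GM inequality. Hence $K(y)>0$ here too, and $K(1)=q/(1-b)$. For $y\le1$, the second identity in (9) gives
$$K(y)=\frac q{1-b}-q\theta^{1/q}\,\frac{1-y^{b-1/p}}{b-1/p}=\frac{q}{1-b}\,y^{b-1/p}.$$

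All terms in (11) are thus non-negative. Keeping only those with $\varepsilon_j\ge w$, we find
$$w^{b-1/p}\sum_{j:\,\varepsilon_j\ge w}\varepsilon_j^{1/p}\le C_p .$$
If $\varepsilon_{n-1}>0$, the choice $w=\varepsilon_{n-1}$ yields $n\,\varepsilon_{n-1}^b\le C_p$. By Lemma 2, $\mathcal E_n\le\varepsilon_{n-1}\le(C_p/n)^{\beta_p}$ for all $n\ge1$. ∎

### B.3 Proof of Theorem 6-ii

An example for one value of $n$ also serves for all smaller values, so we may take $n$ large. Set
$$h=(\log n)^{-1/2},\qquad\gamma=\beta_p+Bh^2,\qquad\alpha=\gamma/q,\qquad a=\gamma/p,$$
where $B>0$ depends only on $p$ and is fixed below. We take $n$ so large that $h\le1$ and $\gamma\le(\beta_p+p)/2$. The constants $C$ and $C_1$ below are uniform over this range of $h$ and $\gamma$. They depend on $p$, but not on $B$ or $n$.

**The sequence $\pi$.** Choose $c\in[1,1+\alpha]$ so that $N=n+(n+c)/\alpha$ is an integer, and let $\psi(t)=(t+c)^{-\alpha}$. Starting from $t_0=0$, define
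$$t_{i+1}=\min\{n,\ t_i+\lceil h(t_i+c)\rceil\}$$
until $n$ is reached, and then add the last node $t_d=N$. Before reaching $n$, the numbers $t_i+c$ grow by a factor of at least $1+h$ at each step. Hence $d\le C(\log n)^{3/2}$.

On $[0,n]$, let $\pi$ interpolate $\psi$ affinely between the nodes. On $[n,N]$, let $\pi$ follow the tangent of $\psi$ at $n$, which vanishes at $N$. Then $\pi$ is convex and strictly decreasing on $[0,N]$. At integers $j$ it satisfies
$$\pi_j\ge\psi(j)\quad(j\le n),\qquad\pi_j\le(1+Ch^2)\psi(j)\quad(j\ge0).\tag{12}$$
The lower bound, and the upper bound for $j\ge n$, follow from the convexity of $\psi$. For the remaining case, a piece of $[0,n]$ with an interior integer has length at most $2h(t_i+c)$. The interpolation error on it is at most $\frac12\alpha(\alpha+1)h^2\psi(t_i)$, and $\psi(t_i)\le3^\alpha\psi(j)$ there.

**Condition (5) for $t\le n$.** Let $0\le s\le t\le n$, and put $\sigma=s+c$ and $z=(t+c)/\sigma$. As in Section A.2, the convexity of $\pi$ gives $qF_{j+1}\le\pi_j^q\le qF_j$. By (12) and comparison of sums with integrals,
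$$M_s\le(1+Ch^2)\frac{q+1}q\Big(\frac{\sigma^{1-\gamma}}{\gamma-1}+\sigma^{-\gamma}\Big),\qquad F_s\ge\frac{\sigma^{-\gamma}}q,\qquad\ell_s\ge\frac{\sigma^{1-a}-c^{1-a}}{1-a}.$$
It follows that
$$L_s(t)\le\sigma^{1-\gamma}\Big[\frac1q\Big(\frac{q+\gamma}{\gamma-1}-z\Big)+Ch^2+\frac C\sigma\Big].$$
If $L_s(t)\le0$, then (5) holds. Otherwise this bound forces $z\le C$, so $z^{-\alpha}$ is bounded below by a positive constant.

The convex function $z^{-\alpha}$ lies above its tangent at $z=\gamma/(\gamma-1)$. This says that
$$\frac1q\Big(\frac{q+\gamma}{\gamma-1}-z\Big)\le\frac{z^{-\alpha}}{\gamma(1-1/\gamma)^{1+\alpha}}=\frac{e^{-G(\gamma)}}{1-a}\,z^{-\alpha}.$$
Since $\sigma^{1-\gamma}z^{-\alpha}=\psi(t)\sigma^{1-a}$, we arrive at
$$L_s(t)\le\psi(t)\,\frac{\sigma^{1-a}}{1-a}\Big[e^{-G(\gamma)}+C_1h^2+\frac{C_1}\sigma\Big].$$
By (8) and $Bh^2\le p$, we have $e^{-G(\gamma)}\le1-Bh^2/(2p)$. We now fix $B=2pC_1$. Then
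$$L_s(t)\le\psi(t)\,\frac{\sigma^{1-a}+C_1}{1-a}\le\pi_t(R+\ell_s),\qquad\text{where }R=\frac{C_1+c^{1-a}}{1-a}\le C .$$

**Condition (5) for $n<t<N$.** If $s\le n$, both sides of (5) are affine in $t$ on $[n,N]$. The inequality holds at $t=n$ by the previous step. It holds at $t=N$ because (7) gives $L_s(N)=H_N(s)\le H_N(N)=0$. It therefore holds in between.

If $n<s\le t$, then (7) gives $H_t(s)=H_t(n)$. Hence $L_s(t)\le L_n(t)\le\pi_t(R+\ell_n)\le\pi_t(R+\ell_s)$.

**Conclusion.** Theorem 4 provides a problem in dimension $d$ with $\|x_0\|_\infty\le C$. Here $x_0\ne0$, because $v_0>0$. By Lemmas 1 and 2, every regret-optimal algorithm for this problem satisfies, for $1\le t\le n$,
$$\mathcal E_t\ge\pi_t^q\ge(t+c)^{-\gamma}\ge(1+c)^{-p}\,n^{-Bh^2}\,t^{-\beta_p}=(1+c)^{-p}e^{-B}\,t^{-\beta_p}.$$
Since $c\le1+p$, this proves the claim. ∎

### B.4 Proof of Theorem 7

We may assume $0<D<\infty$. Let $S_s=\sum_{j\ge s}v_j^p$. Theorem 3 gives $S_s\le Dv_s^{p-1}$, that is, $S_s-S_{s+1}\ge(S_s/D)^q$. As long as $S_{s+1}>0$, the convexity of $r^{1-q}$ yields
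$$S_{s+1}^{1-q}\ge S_s^{1-q}+(q-1)D^{-q}.$$
Thus $S_s\le D^p((p-1)/s)^{p-1}$ for $s\ge1$. For $t\ge2$, take $s=\lfloor t/2\rfloor$ to get
$$\mathcal E_t\le v_{t-1}^p\le\frac{S_s}{t-s}\le C_p(D/t)^p.$$
For $t=1$ we have $\mathcal E_1\le v_0^p\le D^p$.

Suppose the norm is Euclidean. After a linear change of variables it is the standard one, and $P_s$ is a positive multiple of $u_s$. Theorem 3 gives $\langle P_s,x_{s+1}\rangle\ge M_s-v_s^p\ge0$. Hence $\langle u_s,x_{s+1}\rangle\ge0$ and $\|x_{s+1}\|\le\|x_s\|$.

For the lower bound, fix $t$ and take $\mathcal X=\mathbb R$ with
$$f(x)=|x|,\qquad P_j=\max\{2t-j,0\},\qquad x_j=\sum_{i\ge j}P_i^{q-1}.\tag{13}$$
This algorithm is regret-optimal by Lemma 1. It has $x_0\le(2t)^q$ and $v_t=t^{q-1}$, so $\mathcal E_t\ge v_t^p\ge2^{-pq}(x_0/t)^p$. ∎

### B.5 Proof of Theorem 8

We may take $\phi=\frac12\|\cdot\|_2^2$, so that $P_t=u_t$ and $\pi_t=v_t$. Since $F_t\le F_{t+1}+\langle u_{t-1}-u_t,u_t\rangle$ and $F_{t+1}\le v_t^2/2$, we have
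$$\mathcal E_t\le\langle u_{t-1},u_t\rangle\le v_{t-1}v_t.\tag{14}$$

**Proof of i.** Theorem 3 and Lemma 2 give
$$\|x_s\|^2-\|x_{s+1}\|^2=2\langle u_s,x_s\rangle-v_s^2\ge v_s^2+3\sum_{j>s}v_j^2 .$$
Summing over $s$, we obtain
$$\sum_{j\ge0}(3j+1)v_j^2\le\|x_0\|^2.\tag{15}$$
As $v_j$ is non-increasing, this implies $v_j^2=o(j^{-2})$, and hence $\mathcal E_t=o(t^{-2})$.

Now pair each $j\in\{0,\dots,2t-1\}$ with $j'=2t-1-j$. The convexity of $\{v_j\}$ and (14) give $v_j+v_{j'}\ge v_{t-1}+v_t\ge2\sqrt{\mathcal E_t}$. By the Cauchy–Schwarz inequality,
$$(3j+1)v_j^2+(3j'+1)v_{j'}^2\ge\frac{(3j+1)(3j'+1)}{6t-1}\,4\mathcal E_t .$$
We sum over $j$, using (15) and the identity $\sum_{j=0}^{2t-1}(3j+1)(3j'+1)=2t(6t^2-3t+1)$. This yields
$$\phi(x_0)\ge\frac{2t(6t^2-3t+1)}{6t-1}\,\mathcal E_t\ge t(2t-1)\,\mathcal E_t .$$
For the lower bound, example (13) with $p=2$ has $x_0=t(2t+1)$ and $\mathcal E_t=t(2t+1)/2$.

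**Proof of ii.** The operator $\partial f$ is $\mu$-strongly monotone, and $g_j=x_{j-1}-2x_j+x_{j+1}$. Hence $\langle z_{j-1}-2z_j+z_{j+1},z_j\rangle\ge\mu\|z_j\|^2$ holds for $z_j=u_j$ when $j\ge1$, and also for $z_j=x_{t-j}-x_{t+j}$ when $1\le j<t$. In both cases,
$$\|z_{j-1}\|+\|z_{j+1}\|\ge(2+\mu)\|z_j\|=(e^\omega+e^{-\omega})\|z_j\|.\tag{16}$$

With the first choice, the bounded sequence $y_j=v_j-e^{-\omega}v_{j-1}$ satisfies $y_{j+1}\ge e^\omega y_j$, so $y_j\le0$. Thus $v_t\le e^{-\omega}v_{t-1}$, which implies $v_{t-1}^2+v_t^2\ge(2+\mu)v_{t-1}v_t$. Together with (14), this gives
$$\|x_{t-1}-x_{t+1}\|^2=v_{t-1}^2+v_t^2+2\langle u_{t-1},u_t\rangle\ge(4+\mu)\,\mathcal E_t.$$

With the second choice, put $U_j=\sinh(\omega j)$. By (16), the quantity $U_j\|z_{j+1}\|-U_{j+1}\|z_j\|$ is non-decreasing for $0\le j<t$, and it vanishes at $j=0$. Hence $\|z_1\|/U_1\le\|z_t\|/U_t$. Theorem 7 gives $\|z_t\|\le2\|x_0\|$, and $U_1^2=\mu(4+\mu)/4$. Therefore
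$$\mathcal E_t\le\frac{\|z_1\|^2}{4+\mu}\le\frac{\mu\|x_0\|^2}{U_t^2}=\frac{2\mu\,\phi(x_0)}{\sinh^2(\omega t)}.$$

For the lower bound, take $f(x)=\frac\mu2x^2+\mu|x|$ on $\mathbb R$ and $x_j=\cosh(\omega\max\{2t-j,0\})-1$. Then $g_j=\mu x_j+\mu$ for $1\le j<2t$, $g_{2t}=\mu/2\in\partial f(0)$, and $g_j=0$ afterwards. By Lemma 1 this algorithm is regret-optimal. It satisfies $\phi(x_0)=2\sinh^4(\omega t)$ and $\mathcal E_t\ge f(x_t)=\frac\mu2\sinh^2(\omega t)$. ∎

### B.6 Proof of Remark 9

In the one-dimensional examples, replace $|x|$ by $\sqrt{x^2+k^{-2}}-k^{-1}$. In Theorem 6-ii, replace $\ell_\infty$ by $\ell_k$ and $f$ by
$$f_k(x)=\min_y\big\{f(y)+k\|x-y\|_2^2\big\}+\|x\|_2^2/k.$$
The new objectives are differentiable, strictly convex and non-negative, and they vanish at $0$. As $k\to\infty$, the objectives and penalties converge locally uniformly to the original ones.

Each original example has an optimal algorithm $\bar{\boldsymbol x}$ that is eventually zero. Let $\mathcal R_k$ be the modified regret, and let $\boldsymbol x^k$ minimize it from the same initial point. Then
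$$\mathcal R_k(\boldsymbol x^k)\le\mathcal R_k(\bar{\boldsymbol x})\longrightarrow\mathcal R(\bar{\boldsymbol x}).$$
The increments of $\boldsymbol x^k$ are therefore bounded, and a subsequence converges termwise. By Fatou's lemma the limit is optimal for the original problem, and each $\mathcal E_t$ converges along this subsequence.

In the one-dimensional examples the limit is $\bar{\boldsymbol x}$, since $\mathcal R$ is strictly convex there. In Theorem 6-ii the bound holds for every optimal algorithm. The lower bounds on $W_t$ are thus preserved, and Theorem 6-ii holds for some finite $k$ with $c_p$ halved. ∎
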